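\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Energy versus Sparseness for Data Collection in an Erasure Network: Exact Asymptotics Above a Broadcast Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ agents must deliver one bit to a sink, using direct transmissions and broadcasts over a sparse inter-agent graph. Every link erases bits with a fixed probability $\epsilon$, the schedule is set in advance, and the error probability must be at most $p$, where $p\le 1/2$ and $\ln(1/p)=o(\sqrt N)$. Yang, Kar and Grover bounded the least energy and the least number of links, leaving a gap of order $\log\log N$. We determine the joint tradeoff among transmissions, broadcasts and links up to a factor $1+o(1)$, provided that the agents using the graph broadcast at least $\beta(\epsilon)$ times on average, where $\beta(\epsilon)\le 1+16\epsilon/(1-\epsilon)^2$. For example, for a fixed integer $b\ge\beta(\epsilon)$, it suffices to first order to use $N/(1-\epsilon)$ transmissions, $bN$ broadcasts and $(N/b)\log_{1/\epsilon}(N/p)$ links, and none of these can be lowered while the other two are kept. Below the threshold, our bounds on the number of broadcasts differ by a factor of at most $\beta(\epsilon)+o(1)$. Some threshold is unavoidable: if $p\to0$ and $N$ is large, every scheme with $o(N\ln(1/p))$ transmissions needs $(1+\epsilon/75)N$ broadcasts, on any graph.
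\end{abstract}

\section{Introduction}
Suppose that $N$ agents each hold an independent uniform bit, and that a remote sink must learn all the bits with error probability at most $p$. An agent may \emph{transmit} a bit to the sink at energy $E_1$, or \emph{broadcast} a bit to its out-neighbors in an inter-agent graph at energy $E_2$. Each reception is erased with probability $\epsilon$. The designer chooses the graph and the scheme, and wants both the energy and the number of links to be small.

Without the graph, each agent has to transmit about $L=\log_{1/\epsilon}(N/p)$ times. Yang, Kar and Grover~\cite{YKG}, who posed this problem, gave a graph code, called $\mathcal{GC}$-3, with $O(N)$ transmissions, $\Theta(N\log\log N)$ broadcasts, $\Theta(N\log N)$ links and polynomially small error. When $E_1$ and $E_2$ are comparable, their lower bounds on the energy and on the number of links are both smaller by a factor $\Theta(\log\log N)$. Here we remove this gap and, above a constant threshold on the number of broadcasts per agent, find the leading constants. For instance, let $\epsilon\le0.05$, $E_2=O(E_1)$ and $p=N^{-\gamma}$, and allow $NL/b$ links for a fixed integer $b\ge2$. Then the least energy is
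\[
(1+o(1))\,N\Big(\frac{E_1}{1-\epsilon}+bE_2\Big).
\]

The problem descends from function computation in noisy broadcast networks. On a complete graph with bit flips, Gallager~\cite{Gal} collected all bits with $O(N\log\log N)$ broadcasts, and Goyal, Kindler and Saks~\cite{GKS} proved this order optimal. Efremenko, Kol and Saxena~\cite{EKS} reached $O(N)$ rounds in a different model, where the speakers are not fixed in advance. General topologies are treated in~\cite{YKG2}. For erasures and a fixed schedule, the best published bound that we know is due to Grossman, Haeupler and Mohanty~\cite{GHM}, who use $O(\log^*N)$ rounds, hence $O(N\log^*N)$ broadcasts, on a complete graph. They do not consider a link budget or leading constants. As in their protocol, our agents forward overheard bits on behalf of others.

The main difficulty lies in the constants. A scheme that meets the lower bound must reserve almost every broadcast slot for its owner's bit, which seems to leave no slots for coding. However, the owner needs the whole reserve only in a rare event. We let an agent whose bit has been acknowledged lend its remaining slots to other agents. The lent slots carry a version of Elias's iterated product code~\cite{Elias}, modified so that each check is computed by an agent with erased observations and the decoder never outputs a wrong bit. The lending is pipelined as in block Markov coding~\cite{CEG}.

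On the converse side, our first bound sharpens the counting argument of~\cite{YKG}. Our second bound is related to the CEO problem~\cite{BZV,WA}. It uses the direct-sum and rectangle arguments of information complexity~\cite{BJKS}, and one of its steps parallels the inequalities of Jayram~\cite{Jay} and Braverman \emph{et al.}~\cite{BGMNW}. We prove the versions that we need. For fixed $\epsilon$, $p\le1/2$ and $\ln(1/p)=o(\sqrt N)$, the contributions are:
\begin{itemize}
\item a joint lower bound on transmissions, broadcasts and links (Theorem~\ref{thm:lb}), and a scheme that meets it within $1+o(1)$ in all three when the cooperating agents average at least $\beta(\epsilon)$ broadcasts (Theorem~\ref{thm:ub});
\item a proof that, when $p\to0$, this threshold cannot be lowered below $1+\epsilon/75$ (Theorem~\ref{thm:ack}(a));
\item a proof that, for $p=N^{-\gamma}$, $\mathcal{GC}$-3 uses asymptotically the fewest broadcasts among schemes that make $O(N)$ transmissions and never rebroadcast received information (Theorem~\ref{thm:ack}(b)).
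\end{itemize}

\section{System Model and Problem Formulations}
We use the model of~\cite{YKG}. Agent $v$ holds the bit $x_v$, and $\bx$ is uniform on $\{0,1\}^N$. The agents are the vertices of a directed graph $\mathcal G=(\mathcal V,\cE)$, with self-loops allowed, and $d_v$ is the out-degree of $v$. Each agent also has a link to the sink, which is not counted in $\cE$. All links are binary erasure channels with erasure probability $\epsilon\in(0,1)$, independent across links and uses. The sink does not hear broadcasts and sends no feedback.

\subsection{Oblivious Schemes and Their Costs}
In each time slot one agent transmits or broadcasts one bit, which may depend on its own bit, on random bits and on its past receptions.\footnote{The $\mathcal{GC}$-3 code also sends the sink a third symbol, meaning that a parity is unavailable. Writing this in binary costs one more transmission per agent.} Schemes are \emph{oblivious}: the number of slots, the speaker in each slot, and the choice between transmitting and broadcasting are fixed in advance. Let $v$ make $a_v$ transmissions and $b_v$ broadcasts, and put
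\[
T_1=\sum_va_v,\qquad T_2=\sum_vb_v,\qquad E=E_1T_1+E_2T_2 .
\]
Let $P_e$ be the probability that the sink's estimate differs from $\bx$. The two problems of~\cite{YKG} are the following minimizations over graphs and schemes:
\begin{align*}
\textbf{Problem 1:}\quad&\min E\quad\text{subject to } P_e\le p,\ |\cE|<D;\\
\textbf{Problem 2:}\quad&\min|\cE|\quad\text{subject to } P_e\le p,\ E<E_M.
\end{align*}
Throughout, $\epsilon$ is fixed, $N\to\infty$, and $p=p(N)$ satisfies
\begin{equation}\label{eq:p}
0<p\le\tfrac12,\qquad\ln(1/p)=o(\sqrt N).
\end{equation}
We write $q=1-\epsilon$ and $L=\log_{1/\epsilon}(N/p)$, so that $L\to\infty$ and $L^2=o(N)$. Implied constants may depend on $\epsilon$. A subscript shows any dependence on a design parameter.

\subsection{Lower Bounds on Transmissions, Broadcasts and Links}
Let $g:[1,\infty)\to(0,1]$ equal $1/k$ at each integer $k$ and be linear between consecutive integers. It is convex and decreasing, and $1/z\le g(z)\le1/\lfloor z\rfloor$. Call a pair of real numbers $b,d\ge1$ \emph{admissible} if
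\[
d\ge Lg(b)\quad\text{and}\quad b\ge Lg(d).
\]
This is the condition $bd\ge L$, corrected for the fact that each agent has a whole number of slots and links. For $\theta\in[0,1]$ define
\[
\mathbf c(\theta,b,d)=N\cdot\big(\max\{1/q,\,(1-\theta)L\},\ \theta b,\ \theta d\big).
\]
Here $\theta$ stands for the fraction of agents that cooperate through the graph, and $b$ and $d$ for their average number of broadcasts and average out-degree. Vectors are compared coordinatewise.

\begin{theorem}\label{thm:lb}(Joint Lower Bound)
Assume \eqref{eq:p}. For every graph and scheme with $P_e\le p$, there are $\theta\in[0,1]$ and an admissible pair $(b,d)$ such that
\[
(T_1,T_2,|\cE|)\ge(1-o(1))\,\mathbf c(\theta,b,d).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lb}. As in~\cite{YKG}, the starting point is the event that everything sent by one agent is erased.
\end{proof}

Theorem~\ref{thm:lb} does not exclude $N/q$ transmissions together with only $N$ broadcasts. The next theorem does, when $p\to0$.

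\begin{theorem}\label{thm:ack}(The Cost of Acknowledgements)
Let $p\to0$, and consider schemes with $P_e\le p$ on arbitrary graphs.
\begin{itemize}
\item[(a)] If $T_1=o(N\ln(1/p))$, then $T_2\ge(1+\epsilon/75)N$ for all large $N$.
\item[(b)] If $T_1=O(N)$ and no broadcast depends on its sender's receptions, then $T_2\ge(1-o(1))N\log_{1/\epsilon}\ln(1/p)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ack}. The idea is that the broadcasts must carry information about which receptions were erased, in addition to almost $N$ bits about $\bx$.
\end{proof}

\section{Main Technique: Recycling Repetition Slots}
Define the threshold
\begin{equation}\label{eq:beta}
\beta=\beta(\epsilon)=\min_{s\in\{1,2,\dots\}}(s+\rho_s),\qquad \rho_s=\frac{16\epsilon^s}{q(1-\epsilon^s)} .
\end{equation}
Taking $s=1$ gives $\beta\le1+16\epsilon/q^2$, which is less than $2$ for $\epsilon\le0.05$. From now on, $s$ is a minimizer in \eqref{eq:beta} and $\rho=\rho_s$.

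\subsection{Two Component Codes}
An agent that holds a long message protects it with a standard code. We call the codeword a \emph{packet}.

\begin{lemma}\label{lem:packet}
For $\eta\in(0,1]$, $\lambda\ge1$ and any $k$, there is a linear code for $k$ bits, of length $(1+\eta)k/q+O_\eta(\lambda)$, that can be decoded outside a set of erasure patterns of probability at most $e^{-\lambda}$.
\end{lemma}
\begin{proof}
Take a uniformly random binary $k\times n$ generator matrix, and let $R$ be the number of unerased columns. For $t\in(0,1]$, these columns have rank less than $k$ with probability at most $\Ex\min\{1,2^{k-R}\}\le2^{tk}(\epsilon+q2^{-t})^n$. Choose $t$ so small that $\epsilon+q2^{-t}\le2^{-tq/(1+\eta)}$. The bound is then at most $e^{-\lambda}$ for $n=\lceil(1+\eta)(k+\lambda/(t\ln2))/q\rceil$. Some fixed matrix does as well.
\end{proof}

The second code is for bits held by different agents, called \emph{sources}. Other agents, called \emph{helpers}, broadcast one bit each, and a further agent, the \emph{observer}, decodes. All sources and helpers have links to all helpers and to the observer. Put
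\[
\delta_0=\epsilon^s,\qquad\delta_j=\delta_0\Big(1-\frac{q(1-\delta_0)}2\Big)^j,\qquad k_j=\Big\lceil\frac1{4\delta_{j-1}}\Big\rceil .
\]
A \emph{box} of depth $J\ge1$ has $m=k_1\cdots k_J$ sources, indexed by $\prod_{j=1}^J\{1,\dots,k_j\}$. A \emph{$j$-line} is a set of $k_j$ sources that agree in all coordinates except the $j$-th. For each $j$-line $\ell$ and each $c\in\{0,1\}$ there is a separate helper $(\ell,c)$, of \emph{level} $j$.

First, every source broadcasts its bit $s$ times. For a listener $w$, let $\cK_0(w)$ be the set of sources from which it receives a copy. Then, for $j=1,\dots,J$:
\begin{itemize}
\item A helper $u=(\ell,c)$ of level $j$ broadcasts $1$ if $\ell\subseteq\cK_{j-1}(u)$ and the bits on $\ell$ have parity $c$. Otherwise it broadcasts $0$.
\item Each helper $w$ of a higher level, and the observer, enlarges $\cK_{j-1}(w)$ to $\cK_j(w)$. It adds a source $v$ if it received a $1$ from a helper of the $j$-line $\ell$ through $v$, and $\ell\setminus\{v\}\subseteq\cK_{j-1}(w)$.
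\end{itemize}
A received $1$ certifies a parity. By induction, $w$ therefore knows the correct bit of every source in $\cK_j(w)$.

\begin{lemma}\label{lem:box}
A box of depth $J$ has at most $\rho m$ helpers. For every input and every source $v$, the observer $w$ satisfies $\Pr(v\notin\cK_J(w))\le\delta_J$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:box}.
\end{proof}

\subsection{In-network Computing Scheme}\label{sec:scheme}
Let $\theta\in[0,1]$ and an admissible pair $(b,d)$ with $b\ge\beta$ be given. Fix $\eta\in(0,1/4)$ and let $N$ be large. Put
\[
L_+=L+\log_{1/\epsilon}2,\qquad\lambda=\ln(N^3/p)=O(L).
\]
No agent cooperates if $\theta\le\eta$, all agents cooperate if $\theta\ge1-\eta$, and $\lceil\theta N\rceil$ agents cooperate otherwise. An agent that does not cooperate transmits its bit $\lceil L_+\rceil$ times. The cooperating agents form one cluster if there are at most $2L^3$ of them, and are split into clusters of size $\Theta(L^3)$ otherwise. In both cases each cluster size $M$ satisfies $L^2=o(M)$ and $M=O(L^3)$. We describe one cluster, with agents $v=1,\dots,M$.

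\emph{Slots and links.} Agent $v$ gets $t_v$ \emph{regular} broadcast slots and $h_v$ regular links. For $z\ge1$ let $[z]_v=\lceil vz\rceil-\lceil(v-1)z\rceil$, which is $\lfloor z\rfloor$ or $\lceil z\rceil$. Set
\[
\begin{array}{lll}
t_v=[b]_v,&h_v=\lceil L_+/t_v\rceil,&\text{if }b\le\sqrt L,\\[2pt]
h_v=[d']_v,&t_v=\lceil L_+/h_v\rceil,&\text{if }b>\sqrt L,
\end{array}
\]
where $d'=\min\{d,\lceil\sqrt L\rceil\}$. We have $Mz\le\sum_v[z]_v\le Mz+1$. Since $g$ is linear and decreasing on $[\lfloor z\rfloor,\lceil z\rceil]$, also $\sum_v1/[z]_v\le Mg(z)$. In the first case $d\ge Lg(b)\ge\sqrt L$, and in the second case $b\ge\max\{Lg(d'),\sqrt L\}$. Hence in both cases
\begin{equation}\label{eq:regular}
t_vh_v\ge L_+,\qquad\sum_vt_v\le(1+o(1))Mb,\qquad\sum_vh_v\le(1+o(1))Md .
\end{equation}
Let $h=\max_vh_v=O(L)$. Choose distinct agents $u_1,\dots,u_h$ as \emph{hubs}, where $u_1$ is agent $M$ and is called the \emph{leader}. Link each $v$ to $u_1,\dots,u_{h_v}$, and link every hub to every other hub. Packets between agents use Lemma~\ref{lem:packet} with its first parameter equal to $1$, so $k$ bits cost $O(k+L)$ broadcasts. These slots are additional to the regular ones.

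\emph{Step 1: broadcasting the bits.} The goal is a set $U_0$, known to all hubs, with the following property for a number $\mu$ specified below:
\begin{itemize}
\item[(P)] $|U_0|\le\mu M$; the leader knows $x_v$ for all $v\notin U_0$; and each $v\in U_0$ has sent $x_v$ in all its regular slots.
\end{itemize}
If $b\ge1/\eta$, every agent sends its bit in all its regular slots, $U_0$ is the whole cluster, and $\mu=1$.

Now let $b<1/\eta$, so that $t_v=[b]_v$. Put $\mu=2\eta^2$ and $K=\lceil1/\eta\rceil$, and note that $s\le t_v\le K$. Starting from $\mu_K=\eta^2$, define constants for $i=K,K-1,\dots,1$ as follows. Choose a depth $J_i\ge1$ with $\delta_{J_i}\le\mu_i/3$, let $m_i$ be the number of sources in a box of that depth, and set
\begin{equation}\label{eq:mu}
\mu_{i-1}=\frac{\mu_i}{3Km_i}.
\end{equation}
These constants depend only on $\epsilon$ and $\eta$. Let $n$ be the largest multiple of $m_1\cdots m_K$ with $Kn<M$. The first $Kn$ agents form $K$ consecutive \emph{batches} of size $n$. There are $O_\eta(1)$ leftover agents, among them the leader. Batch $i$ is divided into the source sets of $n/m_i$ boxes of depth $J_i$, all with the leader as observer.

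By Lemma~\ref{lem:box}, each batch needs at most $\lfloor\rho n\rfloor$ helper slots. For $i\ge2$ they are borrowed from batch $i-1$, in which each agent offers all its regular slots but the first $s$. This supplies at least $\lfloor(b-s)n\rfloor\ge\lfloor\rho n\rfloor$ slots. For $i=1$, each agent of batch $2$ is given $\lceil\rho\rceil\le K$ additional slots to offer. List the offered slots agent by agent, and deal them cyclically to the boxes until every box has enough. Since $K\le n/m_i$, the helpers of any one box are distinct agents. Add the links that the boxes require, and links from the leader to the whole cluster. Then run the following phase for $i=1,\dots,K$.
\begin{enumerate}
\item Each agent of batch $i$ sends its bit in its first $s$ regular slots.
\item The helper slots for batch $i$ are played in increasing order of level. The owner of a slot acts as the helper, using only broadcasts that belong to that box. There is one exception: if $i\ge2$ and the owner is on the list $\cL_{i-1}$, it sends its own bit, and the box is called \emph{spoiled}.
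\item The leader, which knows the spoiled boxes, forms the list $\cL_i$. It consists of all sources of spoiled boxes and the undecoded sources of the other boxes. The leader broadcasts $\cL_i$ in a packet sized for any subset of the batch with at most $\mu_in$ elements.
\end{enumerate}
After phase $K$, every regular slot not yet used carries its owner's bit. Let $U_0$ consist of $\cL_1,\dots,\cL_K$ and the leftover agents.

\emph{Step 2: polling the hubs.} Put $n_j=\min\{\mu M,\,2M\epsilon^j+\lambda\}$. For $j=1,\dots,h$, hub $u_j$ broadcasts a packet sized for $2\lfloor n_{j-1}\rfloor$ bits. For each $v\in U_{j-1}$, in increasing order, two bits say whether $u_j$ received a regular slot of $v$ over a regular link and, if so, give $x_v$. Let $U_j$ be the set of those $v\in U_{j-1}$ for which it did not. All hubs read $U_j$ from the packet.

\emph{Step 3: reporting.} The leader transmits all $M$ bits to the sink in a packet of length $(1+\eta)M/q+O_\eta(L)$.

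An agent that cannot decode a packet it needs, or whose message does not fit, sends zeros in the affected slots. The scheme is therefore deterministic and oblivious.

We now count the resources of one cluster. Step 2 uses $O(\sqrt\mu M+L^2)$ broadcasts, because $n_j\le M\sqrt{2\mu\epsilon^j}+\lambda$ and $h=O(L)$. This is $O(\eta Mb)$ for both choices of $\mu$. The hubs add $O(L^2)=o(M)$ links. If $b<1/\eta$, there are three more costs:
\begin{itemize}
\item Each list takes at most $nH_2(\eta^2)+1=O(\eta n)$ bits, where $H_2$ is the binary entropy function. So the lists use $O(\eta M)$ broadcasts in total.
\item The additional slots for batch $1$ number at most $\lceil\rho\rceil M/K=O(\eta M)$.
\item The boxes and the leader add $O_\eta(M)$ links. This is $o(Md)$, since $d\ge L/b\ge\eta L$.
\end{itemize}
With \eqref{eq:regular}, the cluster costs at most $(1+O(\eta))M\cdot(1/q,b,d)$. We add up the clusters and the non-cooperating agents. If $\theta<1-\eta$, the $O(N)$ transmissions of the leaders are $o((1-\theta)NL)$. Thus, in each of the three ranges of $\theta$ and for large $N$,
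\begin{equation}\label{eq:cost}
(T_1,T_2,|\cE|)\le(1+O(\eta))\,\mathbf c(\theta,b,d).
\end{equation}

\section{Analysis of the Error Probability}
\begin{theorem}\label{thm:ub}(Matching Upper Bound)
Assume \eqref{eq:p}. For every $\theta\in[0,1]$ and every admissible pair $(b,d)$ with $b\ge\beta(\epsilon)$, there are a graph and a deterministic oblivious scheme with error probability at most $p$ on every input and
\[
(T_1,T_2,|\cE|)\le(1+o(1))\,\mathbf c(\theta,b,d),
\]
uniformly in $\theta$, $b$ and $d$. Every agent has in-degree and out-degree $O(L^3)$ and sends $O(L^3)$ bits.
\end{theorem}
\begin{proof}
See Section~\ref{sec:error}.
\end{proof}

When cooperation saves an unbounded factor over direct repetition, Theorems~\ref{thm:lb} and~\ref{thm:ub} give closed forms for the two problems.

\begin{corollary}\label{cor}
Assume \eqref{eq:p}.
\begin{itemize}
\item[(a)] Let $D/N\to\infty$ and $b=g^{-1}(\min\{1,D/(NL)\})$, and suppose that $bE_2=o(LE_1)$. The optimum $E^*$ of Problem 1 satisfies
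\[
(1-o(1))N\Big(\frac{E_1}q+bE_2\Big)\le E^*\le(1+o(1))N\Big(\frac{E_1}q+\max\{b,\beta\}E_2\Big).
\]
The two sides agree to first order if $D\le NLg(\beta)$ or $E_2=o(E_1)$.
\item[(b)] Let $E_M=N(E_1/q+bE_2)$, where $\beta+c\le b=o(L)$ and $cE_1\le bE_2=o(LE_1)$ for some constant $c>0$. The optimum of Problem 2 is $(1+o(1))NLg(b)$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
These results are asymptotic. The constants $m_i$ grow very quickly as $\eta\to0$, and we make no claim for moderate $N$. The hubs also carry more load than other agents, although for polynomially small $p$ this load is polylogarithmic in $N$. The $\mathcal{GC}$-3 code is simpler and spreads its load evenly.
\end{remark}

\subsection{The Remaining Gap Between the Bounds}
Take $p=N^{-\gamma}$ with fixed $\gamma>0$, and $E_1=\Theta(E_2)$. With $D=\Theta(N\log N)$ links, Corollary~\ref{cor}(a) gives $E^*=\Theta(NE_1)$, and it gives the constant when $D\le NLg(\beta)$. The $\mathcal{GC}$-3 code makes $(1+o(1))\log_{1/\epsilon}\ln N$ broadcasts per agent. If $E_M$ is its energy, Corollary~\ref{cor}(b) shows that the sparsest feasible graph has
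\[
(1+\gamma+o(1))\frac{N\ln N}{\ln\ln N}
\]
links. So in this setting both lower bounds of~\cite{YKG} have the right order. By Theorem~\ref{thm:ack}(b), energy $O(NE_1)$ cannot be reached unless agents rebroadcast received information.

The range $1\le b<\beta$ is not settled exactly. There the pair $(\beta,d)$ is also admissible, so our scheme meets Theorem~\ref{thm:lb} in transmissions and links and loses at most a factor $\beta+o(1)$ in broadcasts. Part of this loss is real. If $p\to0$, Theorem~\ref{thm:ack}(a) shows that the conclusion of Theorem~\ref{thm:ub} fails for $\theta=1$ and every fixed $b<1+\epsilon/75$. The best possible threshold then lies between $1+\epsilon/75$ and $1+16\epsilon/q^2$, so it is $1+\Theta(\epsilon)$ for small $\epsilon$.

\subsection{Bounding the Error Probability}\label{sec:error}
Fix the input and $\eta$. We distinguish four kinds of bad events.

\emph{(i) An agent is not heard.} This means that all transmissions of a non-cooperating agent are erased, or that all regular slots of a cooperating agent are erased on all its regular links. By \eqref{eq:regular}, this has probability at most $\epsilon^{L_+}=p/(2N)$ for each agent.

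\emph{(ii) A packet is undecodable at an intended listener.} A cluster has $O_\eta(M)$ pairs of a packet and a listener. Each pair fails with probability at most $e^{-\lambda}$.

\emph{(iii) Too many agents are missed by the first $j$ hubs.} For $1\le j\le h$, let $Z_j$ count the agents with $h_v\ge j$ whose first regular slot is erased at all of $u_1,\dots,u_j$. The event is $Z_j>2M\epsilon^j+\lambda$. Since $\Ex e^{Z_j}\le\exp((e-1)M\epsilon^j)$, it has probability at most $e^{-\lambda}$.

\emph{(iv) A list is too long.} The event is that $|\cL_i|>\mu_in$, although all earlier lists fit their packets and were decoded. Condition on such a history up to the end of phase $i-1$. At most $K\mu_{i-1}n$ boxes are spoiled, and by \eqref{eq:mu} they contain at most $\mu_in/3$ sources. The other boxes run as in Lemma~\ref{lem:box}, on disjoint sets of new broadcasts. Their numbers of undecoded sources are therefore independent. They lie in $[0,m_i]$, and their means sum to at most $\delta_{J_i}n\le\mu_in/3$. By Hoeffding's inequality, the event has probability at most $\exp(-2\mu_i^2n/(9m_i))$. This is at most $e^{-\lambda}$, because $\lambda=o(n)$.

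Suppose that no bad event occurs. An agent on a list sends its own bit in every regular slot, and the leader has correctly decoded every batch agent that is not on a list. Also $|U_0|\le\eta^2M+O_\eta(1)\le\mu M$ when $b<1/\eta$. So (P) holds, as it trivially does when $b\ge1/\eta$.

For $j\ge1$, every $v\in U_j$ has $h_v>j$, since otherwise event (i) would occur. Hence $U_h=\emptyset$ and $|U_j|\le\min\{\mu M,Z_j\}\le n_j$. We also have $|U_0|\le n_0$. All messages in Step 2 thus fit their packets, the leader learns every bit of the cluster, and the sink decodes them.

Summing over agents and clusters, the error probability is at most $p/2+O_\eta(N)e^{-\lambda}\le p$ for large $N$. The costs satisfy \eqref{eq:cost}. All links stay inside clusters, and every agent sends $O(M+L)=O(L^3)$ bits. How large $N$ must be does not depend on $\theta$, $b$ or $d$. Letting $\eta\to0$ slowly enough proves Theorem~\ref{thm:ub}. \qed

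\section{Conclusions}
For oblivious data collection with fixed erasure probability and an error target satisfying \eqref{eq:p}, we have found the first-order tradeoff among transmissions, broadcasts and links whenever the cooperating agents average at least $\beta(\epsilon)$ broadcasts. In this range, almost all coding and coordination fit into slots that reliability requires anyway. With one broadcast per agent and vanishing error, they do not. The exact threshold, and the exact tradeoff below it, remain open.

\appendices
\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Condition on all erasure indicators and random bits. If $R$ transmissions are unerased, the sink's view takes at most $2^R$ values, so the sink succeeds with probability at most $2^{R-N}$. Since $R$ is binomial with parameters $T_1$ and $q$, and $p\le1/2$, Chebyshev's inequality gives
\begin{equation}\label{eq:cap}
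T_1\ge(1-o(1))N/q .
\end{equation}

Under the same conditioning, let $F$ be the set of agents all of whose outgoing symbols are erased on all links. The sink's view does not depend on their bits, so it succeeds with probability at most $2^{-|F|}$. Agents belong to $F$ independently, so
\[
1-p\le\prod_v\Big(1-\tfrac12\epsilon^{a_v+b_vd_v}\Big),\qquad\text{and hence}\qquad\sum_v\epsilon^{a_v+b_vd_v}\le2\ln\frac1{1-p}\le4p .
\]
Put $L_-=L-2\log_{1/\epsilon}L=(1-o(1))L$, so that $\epsilon^{L_-}=pL^2/N$. At most $4N/L^2$ agents have $a_v+b_vd_v<L_-$. Define
\[
\theta_v=\min\{1,b_vd_v/L_-\},\qquad\theta=\frac1N\sum_v\theta_v .
\]
Every other agent has $a_v\ge(1-\theta_v)L_-$, so $T_1\ge(1-\theta)NL_--4N/L$. Together with \eqref{eq:cap}, this bounds the first coordinate.

If $\theta=0$, any admissible pair completes the proof. Otherwise let $\bar b=T_2/(\theta N)$ and $\bar d=|\cE|/(\theta N)$. An agent with $\theta_v>0$ has $b_v,d_v\ge1$, so $\bar b,\bar d\ge1$. It also has $d_v\ge\theta_vL_-/b_v=\theta_vL_-g(b_v)$. Since $g$ is convex and decreasing,
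\[
\bar d\ge L_-\sum_{v:\theta_v>0}\frac{\theta_v}{\theta N}\,g(b_v)\ge L_-\,g\Big(\sum_v\frac{\theta_vb_v}{\theta N}\Big)\ge L_-\,g(\bar b).
\]
By symmetry, $\bar b\ge L_-g(\bar d)$. The pair $(b,d)=(L/L_-)(\bar b,\bar d)$ is therefore admissible, and it gives the other two coordinates. \qed

\section{Proof of Theorem~\ref{thm:ack}}\label{app:ack}
By fixing the random bits, we may assume that the scheme is deterministic. Information is measured in nats. Let $\Pi=(\Pi_1,\dots,\Pi_{T_2})$ be the broadcast bits as sent, let $W_u$ be the word that $u$ transmits to the sink, and let $W=(W_u)_u$. A subscript $-v$ omits the entries belonging to agent $v$.

Let $\xi_u$ consist of $x_u$ and the erasure indicators on the links into $u$. The $\xi_u$ are independent. A bit broadcast by $u$ is a function of $\xi_u$ and the earlier part of $\Pi$, so fixing a prefix of $\Pi$ puts a separate constraint on each $\xi_u$. This gives the \emph{rectangle property}: the $\xi_u$ remain independent given any prefix of $\Pi$, whether or not $\bx$ is also given. Moreover, $W_u$ is a function of $\xi_u$ and $\Pi$.

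For an out-neighbor $u\ne v$ of $v$, let $S^v_u$ indicate that all broadcasts of $v$ are erased at $u$. Put $S^v=(S^v_u)_u$ and
\[
I_v=I(S^v;\Pi\mid\bx),\qquad I'_v=I(S^v;W\mid\bx,\Pi).
\]
The vectors $S^v$ are independent given $\bx$, and mutual information is superadditive over independent variables. Hence
\begin{equation}\label{eq:sum}
\sum_vI_v\le H(\Pi\mid\bx),\qquad\sum_v(I_v+I'_v)\le H(\Pi,W\mid\bx)\le H(\Pi\mid\bx)+T_1\ln2 .
\end{equation}

\begin{lemma}\label{lem:one}
Let $\delta=\epsilon^{b_v}$. If $I_v\le\delta/100$, then
\[
P_e\ge\frac{\epsilon^{a_v}}{64}\exp\Big(-\frac{1800\,I'_v}{\delta}\ln\frac3\delta\Big).
\]
\end{lemma}
\begin{proof}
If $b_v=0$ then $P_e\ge\epsilon^{a_v}/2$, so let $b_v\ge1$. Write $S_u=S^v_u$. Sums and products over $u$ range over the out-neighbors of $v$ other than $v$. Let $P$ be the true law, with expectation $\Ex$, and let $Q$ be $P$ conditioned on $S_u=1$ for all $u$.

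\emph{1) The broadcasts look similar under $P$ and $Q$.} Let $\cF_\tau$ be generated by $\bx,\Pi_1,\dots,\Pi_\tau$, and let $\alpha_u(\tau)=P(S_u=1\mid\cF_\tau)$. By the rectangle property, the density of $Q$ with respect to $P$ on $\cF_\tau$ is
\[
\Lambda_\tau=\prod_u\frac{\alpha_u(\tau)}\delta .
\]
Say that a \emph{violation} occurs at time $\tau$ if $\Lambda_\tau>4$ or some $\alpha_u(\tau)<\delta/3$. There is none at time $0$. Let $\sigma$ be the time of the first violation, or $T_2$ if there is none.

Let $\Delta_\tau$ be the divergence $\KL(Q\|P)$ between the two laws of $\Pi_\tau$ given $\cF_{\tau-1}$. By the rectangle property, $\Delta_\tau=0$ unless the speaker is one of the out-neighbors $u$. In that case the $Q$-law is the $P$-law further conditioned on $S_u=1$. So, under $P(\cdot\mid\cF_{\tau-1})$, the mutual information between $S^v$ and $\Pi_\tau$ is at least $\alpha_u(\tau-1)\Delta_\tau$. For $\tau\le\sigma$ we have $\Lambda_{\tau-1}\le4$ and $\alpha_u(\tau-1)\ge\delta/3$. The chain rules for divergence and mutual information give
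\[
\Ex[\Lambda_\sigma\ln\Lambda_\sigma]=\sum_\tau\Ex\big[\mathbf 1_{\{\tau\le\sigma\}}\Lambda_{\tau-1}\Delta_\tau\big]\le\frac{12I_v}\delta .
\]
Let $\phi(z)=z\ln z-z+1\ge0$. Since $\Ex\Lambda_\sigma=1$, the left side equals $\Ex\phi(\Lambda_\sigma)$. As $\phi(z)\ge0.63z$ for $z\ge4$, we obtain
\[
Q(\Lambda_\sigma>4)\le19.1\,I_v/\delta .
\]
Next, the law of $S^v$ given $\cF_\sigma$ is a product, so
\[
I_v\ge\Ex\sum_u\KL\big(\mathrm{Ber}(\alpha_u(\sigma))\,\|\,\mathrm{Ber}(\delta)\big)\ge\delta\,\Ex\sum_u\phi\big(\alpha_u(\sigma)/\delta\big).
\]
As $\phi(z)\ge0.3$ for $z\le1/3$, this gives
\[
Q\big(\Lambda_\sigma\le4\text{ and some }\alpha_u(\sigma)<\delta/3\big)\le\frac{4I_v}{0.3\,\delta}\le13.4\,I_v/\delta .
\]
A violation therefore has $Q$-probability at most $0.33$.

For a value $\omega$ of $(\bx,\Pi)$, let $\kappa_u(\omega)$ be the mutual information between $S_u$ and $W_u$ under $P(\cdot\mid\omega)$. By the rectangle property, $\Ex\sum_u\kappa_u=I'_v$. Call $\omega$ \emph{good} if it has no violation and $\sum_u\kappa_u(\omega)\le100I'_v$. On values without a violation, $Q(\omega)\le4P(\omega)$. Markov's inequality then gives $Q(\text{good})\ge1-0.33-0.04=0.63$.

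Let $Y=(\bx_{-v},\Pi_{-v})$. Under $Q$ no other agent hears $v$, so $Y$ is independent of the uniform bit $x_v$. Hence both numbers $Q(Y=y,\text{good}\mid x_v=c)$, $c\in\{0,1\}$, are at most $Q(Y=y)$. Their minimum is thus at least their sum minus $Q(Y=y)$. Summing over $y$ gives at least $2(0.63)-1>1/4$, and so
\begin{equation}\label{eq:overlap}
\sum_y\min_{c\in\{0,1\}}P(Y=y,\text{good}\mid x_v=c)\ge\frac1{16}.
\end{equation}

\emph{2) The other agents' transmissions do not separate good values.} Let $\omega$ and $\omega'$ be good values with the same $Y$. Given either of them, the words $W_w$ for $w\ne v$ are independent. Call their laws $f_w$ and $f'_w$.

If $w$ is not an out-neighbor of $v$, then neither the constraint on $\xi_w$ nor the map from $\xi_w$ to $W_w$ involves $x_v$ or the broadcasts of $v$. So $f_w=f'_w$. For an out-neighbor $u$, the same is true on the event $S_u=1$. So the law $\nu_u$ of $W_u$ given $S_u=1$ is the same under $\omega$ and $\omega'$. Since this event has conditional probability at least $\delta/3$,
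\[
f_u\ge\frac\delta3\,\nu_u,\qquad\KL(\nu_u\|f_u)\le\frac3\delta\,\kappa_u(\omega),
\]
and likewise for $f'_u$ and $\omega'$.

Let $B_u=\sum\sqrt{f_uf'_u}$, where the sum is over words. Then $B_u\ge\delta/3$. Squared Hellinger distance is at most divergence, so
\[
1-B_u=\tfrac12\big\|\sqrt{f_u}-\sqrt{f'_u}\big\|_2^2
\le\big\|\sqrt{f_u}-\sqrt{\nu_u}\big\|_2^2+\big\|\sqrt{f'_u}-\sqrt{\nu_u}\big\|_2^2
\le\frac3\delta\big(\kappa_u(\omega)+\kappa_u(\omega')\big).
\]
By convexity, $-\ln z\le\frac32(1-z)\ln(3/\delta)$ on $[\delta/3,1]$. Therefore
\[
\prod_uB_u\ge B:=\exp\Big(-\frac{900\,I'_v}\delta\ln\frac3\delta\Big).
\]
For any two laws, the Cauchy--Schwarz inequality gives $\sum\min\{f,f'\}\ge\frac12(\sum\sqrt{ff'})^2$. So the laws of $W_{-v}$ given $\omega$ and given $\omega'$ have overlap $\sum\min$ at least $B^2/2$.

\emph{3) Conclusion.} Overlap is jointly concave. The same bound therefore holds for the two laws of $W_{-v}$ given $\{Y=y,\text{ good},\ x_v=c\}$, $c\in\{0,1\}$, whenever both are defined. By \eqref{eq:overlap}, the laws of $(Y,W_{-v})$ given $x_v=0$ and given $x_v=1$ have overlap at least $B^2/32$. Every estimate of $x_v$ from $W_{-v}$ thus errs with probability at least $B^2/64$. The erasures on the links to the sink are independent of $(\bx,W)$, and with probability $\epsilon^{a_v}$ they remove all of $W_v$. This proves the lemma.
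\end{proof}

Put $\ell=\ln(1/p)$, which tends to infinity.

\emph{Part (a).} Write $T_2=(1+r)N$. We may assume $r\le1$. By \eqref{eq:sum}, $\sum_v(a_v+I'_v)=o(N\ell)$. So all but $o(N)$ agents satisfy $a_v+I'_v=o(\ell)$, uniformly. Call these agents \emph{light}. For large $N$, Lemma~\ref{lem:one} and $P_e\le e^{-\ell}$ show that every light agent has $b_v\ge1$, and that every light agent with $b_v=1$ has $I_v>\epsilon/100$. The first fact implies that at most $(r+o(1))N$ agents have $b_v\ge2$. The second fact and \eqref{eq:sum} then give
\begin{equation}\label{eq:low}
H(\Pi\mid\bx)\ge(1-r-o(1))\,N\epsilon/100 .
\end{equation}

By the rectangle property, $x_v$ and $W_{-v}$ are independent given $\Pi$. When $W_v$ is fully erased, the sink therefore does no better than the best estimate of $x_v$ from $\Pi$. That estimate must err with probability at most $p\,\epsilon^{-a_v}$, which is $o(1)$ for light agents. Fano's inequality gives $H(\bx\mid\Pi)\le\sum_vH(x_v\mid\Pi)=o(N)$. Hence
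\[
H(\Pi\mid\bx)=H(\Pi)-H(\bx)+H(\bx\mid\Pi)\le rN\ln2+o(N).
\]
Comparing with \eqref{eq:low}, we get $r\ge\epsilon/(100\ln2+\epsilon)-o(1)$. This exceeds $\epsilon/75$ for large $N$.

\emph{Part (b).} Now $\Pi$ is a function of $\bx$, so every $I_v$ is zero, and \eqref{eq:sum} gives $\sum_v(a_v+I'_v)=O(N)$. All but $o(N)$ agents thus have $a_v+I'_v\le\ln\ell$. For such an agent, Lemma~\ref{lem:one} gives $\ell\le O(\ln\ell)\,\delta^{-1}\ln(3/\delta)$ with $\delta=\epsilon^{b_v}$. Hence $1/\delta\ge\ell^{1-o(1)}$, that is, $b_v\ge(1-o(1))\log_{1/\epsilon}\ell$. Summing over these agents completes the proof. \qed

\section{Proof of Lemma~\ref{lem:box}}\label{app:box}
There are $m/k_j$ lines in direction $j$. The number of helpers is therefore
\[
\sum_{j=1}^J\frac{2m}{k_j}\le8m\sum_{j\ge0}\delta_j=\frac{16\delta_0m}{q(1-\delta_0)}=\rho m .
\]

Fix the input. We show by induction on $j$ that $\Pr(v\notin\cK_j(w))\le\delta_j$ whenever $w$ is the observer or a helper of level greater than $j$. This holds for $j=0$.

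Let $j\ge1$. The \emph{slab} of a source consists of the sources that agree with it in coordinates $j,\dots,J$, together with the helpers of level less than $j$ whose lines lie among those sources. By the decoding rule, whether a source belongs to $\cK_{j-1}(w)$ depends only on erasures of broadcasts from its slab, at $w$ and at the helpers of that slab. Distinct sources on a $j$-line have disjoint slabs.

Let $\ell$ be the $j$-line through $v$, let $c$ be the true parity of its bits, and let $u=(\ell,c)$. Consider the events
\begin{align*}
A_0&=\{v\notin\cK_{j-1}(w)\},&A_1&=\{v\in\cK_0(u)\},\\
A_2&=\{\ell\setminus\{v\}\subseteq\cK_{j-1}(u)\cap\cK_{j-1}(w)\},&A_3&=\{\text{the broadcast of $u$ is not erased at $w$}\}.
\end{align*}
The event $A_0$ concerns broadcasts from the slab of $v$ at listeners other than $u$, while $A_1$ concerns broadcasts of $v$ at $u$. The event $A_2$ concerns broadcasts from other slabs, and $A_3$ concerns a broadcast of level $j$. The four events are thus independent. We have $\Pr(A_1)=1-\delta_0$ and $\Pr(A_3)=q$. By induction, $\Pr(A_0)\le\delta_{j-1}$ and
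\[
\Pr(A_2)\ge1-2(k_j-1)\delta_{j-1}\ge\tfrac12 .
\]
On $A_1\cap A_2\cap A_3$, the helper $u$ sends $1$ and $w$ recovers $x_v$. Hence
\[
\Pr(v\notin\cK_j(w))\le\delta_{j-1}\Big(1-\frac{q(1-\delta_0)}2\Big)=\delta_j ,
\]
which completes the induction. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
On $(k,k+1)$ we have $-zg'(z)/g(z)=z/(2k+1-z)\in[\frac12,2]$. Therefore
\begin{equation}\label{eq:g}
r^{-2}g(z)\le g(rz)\le r^{-1/2}g(z)\qquad\text{for }r,z\ge1 .
\end{equation}
We use two consequences of the theorems.
\begin{itemize}
\item[(U)] If $\beta\le t=o(L)$, some scheme with $P_e\le p$ costs at most $(1+o(1))N(1/q,\,t,\,Lg(t))$. Indeed, $d=Lg(t)\ge L/t$ tends to infinity, so $Lg(d)\le L/\lfloor d\rfloor\le(1+o(1))t$. Apply Theorem~\ref{thm:ub} with $\theta=1$ to the admissible pair $(\max\{t,Lg(d)\},d)$.
\item[(L)] If $P_e\le p$ and $T_1=o(NL)$, the cost is at least $(1-o(1))N(1/q,\,t,\,Lg(t))$ for some $t\ge1$. Indeed, $\theta\to1$ in Theorem~\ref{thm:lb}.
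\end{itemize}

\emph{Part (a).} We have $b=o(L)$, because $2L/b\ge Lg(b)=\min\{L,D/N\}\to\infty$. Fix $\eta>0$ and apply (U) with $t=(1+\eta)\max\{b,\beta\}$. By \eqref{eq:g}, the scheme has at most $(1+o(1))(1+\eta)^{-1/2}D<D$ links. Letting $\eta\to0$ gives the upper bound.

That bound is $o(NLE_1)$, so (L) applies to an optimal scheme. The link constraint and $g(t)\le1$ give $g(t)\le(1+o(1))g(b)$. By \eqref{eq:g}, $t\ge(1-o(1))b$, which is the lower bound.

\emph{Part (b).} Fix $\eta>0$ so small that $t=(1-\eta)b\ge\beta$, and apply (U). Since $bE_2\ge cE_1$, the energy is below $E_M$ for large $N$. By \eqref{eq:g}, there are at most $(1+o(1))(1-\eta)^{-2}NLg(b)$ links. Letting $\eta\to0$ gives the upper bound.

Conversely, a feasible scheme has $T_1<E_M/E_1=o(NL)$, so (L) applies. The energy constraint and $bE_2\ge cE_1$ give $t\le(1+o(1))b$. By \eqref{eq:g}, $|\cE|\ge(1-o(1))NLg(b)$. \qed

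\end{document}
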